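# Limit Distributions for the Nonparametric Least-Squares Estimator of a Tumor Growth Function with Interval-Censored Onset

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Cheng, Zhang & Lu estimate a monotone tumor growth function by least squares, after plugging in the nonparametric maximum likelihood estimate of the distribution of an interval-censored onset time. They prove consistency in a weak metric and leave open the rate of convergence and the asymptotic distribution of functionals. We answer both questions when size is measured at detection, successive screenings are separated, the first screening time and the onset time have positive densities on the study window, and the model is smooth, with a growth function of positive value and slope. At interior points the estimator converges at the optimal rate $n^{1/5}$, and its limit is given by the invelope of integrated Brownian motion. Estimating the onset distribution leaves the rate unchanged but adds an explicit term to the noise variance. The area under the estimated curve up to an interior point converges at rate $n^{2/5}$. Areas with a smooth weight that vanishes at the end of the window are root-$n$ asymptotically normal, which yields a test for comparing growth curves.

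*Some key words:* convex regression; interval censoring; invelope process; rate of convergence; tumor growth; two-sample test.

## 1. INTRODUCTION

A screening reveals the size of a tumor but not its age. The onset is known only to lie between the last negative screening and the first positive one. The growth function, which is the mean size at a given time since onset, must therefore be estimated from data whose time origin is interval censored.

Cheng et al. (2013) proposed a nonparametric solution in two stages. They compute the nonparametric maximum likelihood estimate (NPMLE) of the onset distribution and use it to form a monotone nonparametric least-squares estimate (NPLSE) of the growth function. They proved consistency in a pseudometric that compares averages of growth functions over the censoring intervals; see also Zhang et al. (2016). From simulations they conjectured a rate slower than $n^{1/3}$. They also asked for a limit theory of functionals, in order to compare groups as Zhang (2006) and Balakrishnan & Zhao (2009) do with panel counts.

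Chu et al. (2019, 2020) later obtained asymptotic normality for finite-dimensional parameters in models with an interval-censored origin. Van der Laan et al. (1997) studied a binary response when the law of the origin within its interval is known. For a known uniform onset distribution, the problem reduces to convex regression for the integrated growth function, whose local theory is due to Groeneboom et al. (2001a,b). We know of no pointwise rate or limit distribution for the two-stage NPLSE.

We derive both here, together with the requested theory of functionals. The main difficulty is the first stage. The optimality conditions of the NPLSE must be resolved to order $n^{-4/5}$, whereas even the square of the NPMLE error is of the larger order $n^{-2/3}$. We show that the quadratic terms cancel to the required order, because NPMLE errors at different times decorrelate. A second difficulty is a convolution of the errors of the two stages, for which the direct bound is exactly of the critical order. We remove it by resampling the observations outside a short block.

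Section 2 defines the model and the estimator. Section 3 gives the pointwise theory, and Section 4 treats functionals and tests. Section 5 specialises to a single screening, and Section 6 discusses the scope of the results. The proofs are in the Appendix.

## 2. THE NONPARAMETRIC LEAST-SQUARES ESTIMATOR

Scale the study window to $[0,1]$. A subject is screened at times $0<S_1<\cdots<S_K\le1$, where $K\ge1$ is random. Put $S_0=0$ and $S_{K+1}=\infty$. The onset time $T$ has distribution function $F_0$, and the size at tumor age $x$ is $Y(x)$, with mean $G_0(x)$. The screenings, the onset time and the size process are independent.

Let $(L,R]$ be the interval $(S_j,S_{j+1}]$ that contains $T$. We observe $n$ independent copies of $(L,R,Y)$, where $Y=Y(R-T)$ if $R\le1$ and $Y=0$ if $R=\infty$. Write $P$ for their law and $\mathbb P_n$ for the empirical measure.

For a distribution function $F$ on $(0,\infty)$ put $\Delta_F(l,r)=F(r)-F(l)$ and
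$$
A_FG(l,r)=\frac{1(r\le 1)}{\Delta_F(l,r)}\int_{(l,r]}G(r-t)\,dF(t),
$$
with $0/0=0$. Write $\Delta$ and $A$ when $F=F_0$. The residual $\varepsilon=Y-AG_0(L,R)$ has mean zero given $(L,R)$. Denote its conditional variance by $v(L,R)$.

The NPMLE $\hat F$ maximises $\mathbb P_n\log\Delta_F$. With $\hat A=A_{\hat F}$, the NPLSE is
$$
\hat G\in\arg\min_{G\in\mathcal G}\mathbb P_n(Y-\hat AG)^2,
$$
where $\mathcal G$ is the class of nondecreasing right-continuous functions from $[0,1]$ to $[0,M]$. The fixed bound $M$ is the one in Condition 3 of Cheng et al. (2013). Both $\hat F$ and $\hat G$ are taken to be step functions with finitely many jumps. Any measurable choice will do, provided that $\hat F$ depends only on the intervals.

## 3. RATE OF CONVERGENCE AND LIMIT DISTRIBUTION

*Condition 1.* For some $\mu_0>0$, $S_{j+1}-S_j\ge\mu_0$ for $1\le j<K$. The time $S_1$ has a density $\nu_0$ that is positive and $C^2$ on $[0,1]$. The measure $E\sum_{1\le j<K}\delta_{(S_j,S_{j+1})}$ has a density $\nu_1$ that is $C^2$ on $\{0\le l\le r\le1\}$.

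*Condition 2.* $F_0(0)=0$, and on $[0,1]$ the distribution $F_0$ has a positive $C^3$ density $f$.

*Condition 3.* $G_0$ is $C^2$ with $G_0'>0$ on $[0,1]$, and $0<G_0(0)<G_0(1)<M$.

*Condition 4.* $\sup_{x\le 1}E|Y(x)|^k<\infty$ for every $k$.

*Remark.* The conditions allow $F_0(1)<1$, so most subjects may remain free of tumor. They also allow $K=1$, which gives current status data. Unlike Cheng et al. (2013), we do not separate the first screening from time zero, since $F_0$ would then be unidentified near zero.

The law of $(L,R)$ is $\Delta\,d\nu$, where $\nu=E\sum_{j=0}^K\delta_{(S_j,S_{j+1})}$. The density $\nu_\infty$ of $S_K$ satisfies
$$
\nu_0(t)+\int_0^t\nu_1(l,t)\,dl=\nu_\infty(t)+\int_t^1\nu_1(t,r)\,dr, \tag{1}
$$
because both sides are the intensity of screenings at $t$. In the coordinates $l$ and $w=r-l$, the restriction of $\nu$ to $r\le 1$ is $\nu^w(dl)\,dw$, where
$$
\nu^w(dl)=\nu_0(w)\,\delta_0(dl)+\nu_1(l,l+w)\,1(0<l<1-w)\,dl .
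$$
Define
$$
k(t,u)=\frac{\nu_1(t\wedge u,t\vee u)}{|F_0(t)-F_0(u)|},\qquad
J(t)=\frac{\nu_0(t)}{F_0(t)}+\frac{\nu_\infty(t)}{1-F_0(t)}+\int_0^1k(t,u)\,du,
$$
$$
I(x)=\int\frac{f(l)^2}{\Delta(l,l+x)}\,\nu^x(dl),\qquad
\sigma_0^2(x)=\int\frac{v(l,l+x)f(l)^2}{\Delta(l,l+x)}\,\nu^x(dl),
$$
$$
c(x)=\frac{f(0)\nu_0(x)}{F_0(x)},\qquad m(x)=AG_0(0,x)-G_0(0),\qquad
\sigma_1^2(x)=\frac{c(x)^2m(x)^2}{J(x)} .
$$

Let $\mathbb B$ be two-sided Brownian motion and $\mathbb Y(t)=\int_0^t\mathbb B+t^4$. By Groeneboom et al. (2001a, Theorem 2·1), there is an almost surely unique function $\mathbb H$, called the invelope, such that
$$
\mathbb H\ge\mathbb Y,\qquad \mathbb H''\text{ is convex},\qquad \int(\mathbb H-\mathbb Y)\,d\mathbb H'''=0. \tag{2}
$$
It is almost surely three times differentiable at zero.

**THEOREM 1.** *Suppose that Conditions 1–4 hold.*

(a) *For every $\delta>0$, $\hat G-G_0=O_p(n^{-1/5+\delta})$ uniformly on compact subsets of $(0,1)$.*

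(b) *Let $x\in(0,1)$ and $\tau^2=\{\sigma_0^2(x)+\sigma_1^2(x)\}/I(x)^2$. Then, jointly,*
$$
n^{1/5}\{\hat G(x)-G_0(x)\}\to_d\tau^{2/5}\Big\{\frac{G_0'(x)}{24}\Big\}^{3/5}\mathbb H'''(0),
$$
$$
n^{2/5}\int_0^x(\hat G-G_0)\to_d\tau^{4/5}\Big\{\frac{G_0'(x)}{24}\Big\}^{1/5}\mathbb H''(0).
$$

(c) *If $F_0$ is known and used in place of $\hat F$, then* (a) *and* (b) *hold with $\sigma_1^2$ deleted.*

Since $m(x)>0$, the first stage always has a first-order cost. The cost arises from tumors found at the first screening. The rates themselves cannot be improved.

**PROPOSITION 1.** *Fix $x\in(0,1)$, $\eta>0$, and a screening law, $F_0$ and $G_0$ satisfying Conditions 1–3. Consider all size processes with values in $[0,M]$ whose mean $G$ is $C^2$ and within $\eta$ of $G_0$ in the $C^1$ norm. No estimator of $G(x)$ has error $o_p(n^{-1/5})$ uniformly over this class, and no estimator of $\int_0^xG$ has error $o_p(n^{-2/5})$ uniformly over it.*

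Theorem 1 rests on the following property of the NPMLE. The Cauchy–Schwarz inequality gives only the exponent $2/3$ in it, and the proof of Theorem 1 needs more than $4/5$.

**PROPOSITION 2.** *Under Conditions 1 and 2, for every $\delta>0$ and $k>0$,*
$$
\sup_{n^{-1/4}\le s\le t\le1}\Big|\int_s^t(\hat F-F_0)(r)\,(\hat F-F_0)(r-s)\,dr\Big|\le n^{-5/6+\delta}
$$
*with probability $1-O(n^{-k})$.*

## 4. COMPARISON OF TUMOR GROWTH FUNCTIONS

By Proposition 1, the area up to an interior point cannot be estimated at rate $n^{1/2}$. A smooth weight restores this rate.

**THEOREM 2.** *Suppose that Conditions 1–4 hold. Let $\psi\in C^3[0,1]$, with $\psi(1)=0$ and $\psi\not\equiv0$. There is a unique $\gamma\in C^1[0,1]$ such that $P(A\gamma\,Ag)=\int\psi g$ for all bounded $g$. Put*
$$
\Pi(t)=\int1(l<t\le r\le1)\{G_0(r-t)-AG_0(l,r)\}A\gamma(l,r)\,d\nu .
$$
*The equation $J(t)\vartheta(t)-\int k(t,u)\vartheta(u)\,du=\Pi'(t)$ has a unique bounded solution on $(0,1)$. With $\vartheta(0)=\vartheta(\infty)=0$,*
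$$
\int_0^1\psi(\hat G-G_0)=\mathbb P_n\Big\{\varepsilon A\gamma+\frac{\vartheta(R)-\vartheta(L)}{\Delta}\Big\}+o_p(n^{-1/2}).
$$
*Hence $n^{1/2}\int\psi(\hat G-G_0)\to_dN(0,s_\psi^2)$, where*
$$
s_\psi^2=P\{v(A\gamma)^2\}+P\big[\{\vartheta(R)-\vartheta(L)\}^2/\Delta^2\big]>0 .
$$

The equation for $\vartheta$ is of the type studied by Geskus & Groeneboom (1997). It need not be solved in practice. Take $n_0=\lfloor n^{1/2}\rfloor$ disjoint batches of size $n_0$ and compute $\int\psi\hat G$ in each. Let $\hat s$ be $n_0^{1/2}$ times their interquartile range, divided by that of $N(0,1)$. The batch estimates are independent and identically distributed, so Theorem 2 and the Dvoretzky–Kiefer–Wolfowitz inequality give $\hat s\to_ps_\psi$. Slutsky's lemma then yields the following test.

**COROLLARY 1.** *Suppose that two independent samples, of sizes $n_1,n_2\to\infty$, satisfy Conditions 1–4 with growth functions $G_1$ and $G_2$. Their onset and screening distributions may differ. For $\psi$ as in Theorem 2, the statistic*
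$$
\int\psi(\hat G_1-\hat G_2)\Big/\big(\hat s_1^2/n_1+\hat s_2^2/n_2\big)^{1/2}
$$
*converges to $N(0,1)$ if $G_1=G_2$. Its absolute value diverges in probability if $\int\psi(G_1-G_2)\ne0$.*

With $\psi(x)=1-x$, the test is consistent against every alternative in which one curve dominates the other.

## 5. THE CASE OF A SINGLE SCREENING

When $K=1$, as in an experiment with random sacrifice times, $\nu_1=0$ and $\nu_\infty=\nu_0$. Then
$$
\tau^2=\frac{F_0(x)\,[\,v(0,x)+\{1-F_0(x)\}m(x)^2\,]}{f(0)^2\,\nu_0(x)} .
$$
If $f$ is constant and growth is deterministic and linear, estimating $F_0$ multiplies $\tau^2$ by $4-3F_0(x)$. For a rare tumor, the first stage then costs almost a factor of four in sample size.

The constant $\tau$ grows without bound as $f(0)$ decreases to zero. This agrees with the flat estimate that Cheng et al. (2013) obtained from registry data with $L$ set at birth, where early onset is almost absent. The case $f(0)=0$ itself lies outside Condition 2.

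## 6. DISCUSSION

Under Conditions 1–4, the conjecture that the NPLSE is slower than $n^{1/3}$ is correct. The slow rate belongs to the problem, since no estimator does better even with $F_0$ known. The NPLSE attains it without a bandwidth or sample splitting, and the same estimate supports root-$n$ comparisons of groups.

We have not treated sizes measured after detection, repeated measurements, or screenings that may be arbitrarily close. The first would involve the integrated growth function at two ages in each observation. The last would require a different analysis of the NPMLE.

## APPENDIX: THE PROOFS

### A·1. *Notation and basic inequalities*

Put $W=R-L$, $h=n^{-1/5}$, $\omega=1/\log n$ and $\theta=n^{-1/90}$. The letter $C$ denotes a generic constant, and $Q$ a subinterval of $(0,1]$ of length $|Q|$. The norms $\|\cdot\|_p$ refer to Lebesgue measure. We write $\|\pi\|_V$ for the total variation of $\pi$ extended by zero outside $[0,1]$.

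An event has *high probability* if its complement has probability $O(n^{-k})$ for every $k$. Borrowing a notation from random matrix theory, we write $\xi\prec r$, or $\xi=O_\prec(r)$, if for every $\delta>0$ we have $|\xi|\le n^\delta r$ with high probability. This is understood to hold simultaneously over all free indices.

Such bounds combine over polynomially many indices. For empirical processes indexed by intervals, we use a grid of mesh $1/n$ without comment. Each of its cells contains $O_\prec(1)$ of the positive values $L_i,R_i,W_i$.

**LEMMA 1.** (i) *Let a class $\mathcal U$ be bounded by $\alpha_0$ and have uniform $L_2$ entropy at most $\alpha_1/\eta$ at radius $\eta$, where $\alpha_1\ge\alpha_0$. If every $L_k$ norm of $(\mathbb P_n\chi^2)^{1/2}$ is $\prec r$, then $(\mathbb P_n-P)U\chi\prec r(\alpha_0\alpha_1/n)^{1/2}$ for $U\in\mathcal U$.*

(ii) *Let $\mathcal U$ be uniformly bounded and contain $0$, with $L_2(P)$ bracketing entropy $O(\eta^{-1-\delta})$ for every $\delta>0$. Then $(\mathbb P_n-P)U$ and $(\mathbb P_n-P)\varepsilon U$ are $\prec n^{-1/2}(PU^2)^{1/4}+n^{-2/3}$ for $U\in\mathcal U$.*

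(iii) *If a signed measure satisfies $|\lambda(Q)|\le c_1|Q|^{1/2}+c_2$ for all $Q$, then*
$$
\Big|\int\pi\,d\lambda\Big|\le c_1(\|\pi\|_1\|\pi\|_V)^{1/2}+c_2\|\pi\|_V .
$$

*Proof.* Part (i) is Theorem 2·14·1 of van der Vaart & Wellner (1996), with envelope $\alpha_0|\chi|$, followed by Markov's inequality. Part (ii) is Lemma 5·13 of van de Geer (2000), after truncating $\varepsilon$ at $n^\delta$.

For (iii), write $\pi_+$ and $\pi_-$ as integrals of indicators of their level sets. A level set made of $N$ intervals of total length $x$ has measure at most $c_1(Nx)^{1/2}+c_2N$ in absolute value. Over all levels, $N$ integrates to at most $\|\pi\|_V$ and $x$ to $\|\pi\|_1$. Apply the Cauchy–Schwarz inequality. ∎

Bounded monotone functions have both entropies $O(1/\eta)$ (van der Vaart & Wellner, 1996, Theorem 2·7·5). This passes to functions of bounded variation and to Lipschitz combinations of them. Since $A$ is an averaging operator, it also passes to $\{AG:G\in\mathcal G\}$.

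### A·2. *The NPMLE*

For a distribution function $F$, let $k_F$ be $k$ with $F$ in place of $F_0$, and put
$$
j_F=F(1-F),\qquad a_F=(1-F)\nu_0+F\nu_\infty+j_F\int k_F(\cdot,u)\,du .
$$
The ratio $j_F(t)/|F(t)-F(u)|$ is at least $1-F(t)$ for $u<t$ and at least $F(t)$ for $u>t$. Hence (1) gives $a_F\ge\nu_0$. We drop the subscript when $F=F_0$. Then $a=jJ$, and both $a$ and $1/J$ are Lipschitz.

Attach to each observation the signed measure
$$
N_F=\{j_F(R)\delta_R-j_F(L)\delta_L\}/\Delta_F
$$
on $(0,1]$. It is read as $\{1-F(R)\}\delta_R$ if $L=0$, and as $-F(L)\delta_L$ if $R=\infty$. By (1), $PN_F$ has density
$$
-a_F(t)(F-F_0)(t)+j_F(t)\int k_F(t,u)(F-F_0)(u)\,du. \tag{A1}
$$
Let $X=\mathbb P_nN_{F_0}$ and $d\bar X=dX/a$. These measures are centred, and the squared masses of $N_{F_0}/a$ have mean density $1/J$. Bernstein's inequality gives
$$
X(Q),\ \bar X(Q)\prec(|Q|/n)^{1/2}+n^{-1}. \tag{A2}
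$$

The NPMLE may overshoot near $1$, so on $[0,1]$ we put
$$
F^\circ=\hat F\wedge F_0(1),\qquad e=F^\circ-F_0,\qquad e^\sharp=\hat F-F^\circ .
$$
Both $e$ and $e^\sharp$ are set to zero elsewhere. Let $\mathcal Le=ae-j\int k(\cdot,u)e(u)\,du$.

**LEMMA 2.** *We have $e\prec n^{-1/3}$, $\mathbb P_ne^\sharp(R)\prec n^{-2/3}$ and $\mathbb P_ne^\sharp(R)^2\prec n^{-1}$. The operator $\mathcal L$ is invertible on $L_2[0,1]$. For all $\pi$ of bounded variation,*
$$
\int\pi e=\int(\mathcal L^*)^{-1}\pi\,dX+O_\prec(n^{-2/3}\|\pi\|_V)\prec n^{-1/2}\|\pi\|_V, \tag{A3}
$$
$$
\int\pi e=\int\pi\,d\bar X+O_\prec(n^{-1/2}\|\pi\|_1+n^{-2/3}\|\pi\|_V). \tag{A4}
$$

*Proof. Step 1: the $L_2$ rate.* Write $\hat\Delta=\Delta_{\hat F}$ and $\hat e=\hat F-F_0$. Optimality gives
$$
\Sigma(t):=\mathbb P_n\{1(L<t\le R)/\hat\Delta\}\le1,
$$
with equality where $\hat F$ has mass. Integrating against $F_0$ gives $\mathbb P_n(\Delta/\hat\Delta)\le1$. Thus $U=(\Delta-\hat\Delta)/(\Delta+\hat\Delta)\le(\Delta/\hat\Delta-1)/2$ satisfies $\mathbb P_nU\le0$. Since $\int(\Delta-\hat\Delta)\,d\nu=0$,
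$$
PU=\tfrac12\int(\Delta+\hat\Delta)U^2\,d\nu\ge\max\Big(\tfrac12PU^2,\ \tfrac14\int\hat e^2\nu_0\Big).
$$
To bracket the possible $U$, use $[-1,1]$ on $\{\Delta<\eta\}$, a set of probability $O(\eta^2)$. Elsewhere $U$ is monotone and $2/\Delta$-Lipschitz in $\hat\Delta$, and $\Delta^{-1}d\nu$ has mass $O\{\log(1/\eta)\}$ there. So Lemma 1(ii) applies and gives $\|\hat e\|_2\prec n^{-1/3}$.

*Step 2: the uniform rate.* By Step 1 and monotonicity, with high probability $\hat\Delta$ is bounded below on subintervals of $[0,1]$ of length $\mu_0$. For such $F$, the masses of $N_F$ are bounded Lipschitz functions of $F(L)$ and $F(R)$. Put $\hat N=\mathbb P_nN_{\hat F}$. Lemma 1(i) and (A1) give
$$
\int_Qa_{\hat F}\hat e=-\hat N(Q)+O_\prec\{n^{-1/3}|Q|+(|Q|/n)^{1/2}+n^{-1}\}. \tag{A5}
$$
Summing over the intervals on which $\hat F$ is constant gives $\hat N(0,t]=j_{\hat F}(t)\{1-\Sigma(t+)\}$. Hence
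$$
\hat N(0,t]\ge0\ \text{ for all }t,\qquad \hat N(0,t_0)=0\ \text{ at every jump }t_0\text{ of }\hat F. \tag{A6}
$$
Also $\hat N(0,1]=0$ if $\hat F(1)<1$.

If $\hat e(t)>0$, let $t_0\le t$ be the last jump, and take $Q=[t_0,t_0+d]$ with $d=n^{-1/3}\wedge(1-t)$. Then $\hat N(Q)\ge0$ and $\hat e\ge\hat e(t)-Cd$ on $Q$. So (A5) yields
$$
\hat e(t)_+\prec n^{-1/3}+\{1+n(1-t)\}^{-1/2}.
$$
If $\hat e(t)<0$ and $t>n^{-1/3}$, use the interval of length $n^{-1/3}$ that ends at the next jump, or at $1$ if there is none. This gives $\hat e(t)_-\prec n^{-1/3}$, a bound that is trivial for smaller $t$.

It follows that $e\prec n^{-1/3}$. Moreover $e^\sharp$ is supported within $O_\prec(n^{-1/3})$ of $1$, where it is $\prec\{1+n(1-t)\}^{-1/2}$. This gives the bounds for $e^\sharp(R)$, and the same bounds for $e^\sharp(L)$. Since $f$ is bounded below, the jumps of $\hat F$ are $O_\prec(n^{-1/3})$ apart. Then (A5) and (A6) give $\hat N(Q)\prec n^{-2/3}$.

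*Step 3: linearisation.* By (A1), and Lemma 1(i) with $\alpha_0\prec n^{-1/3}$,
$$
\int_Q\mathcal Le=X(Q)-\hat N(Q)+\mathbb P_n(N_{\hat F}-N_{F^\circ})(Q)+O_\prec(n^{-2/3}|Q|^{1/2}+n^{-1}). \tag{A7}
$$
The third term on the right is at most $C\,\mathbb P_n\{e^\sharp(L)+e^\sharp(R)\}\prec n^{-2/3}$. Therefore
$$
\int\zeta\,\mathcal Le=\int\zeta\,dX+O_\prec(n^{-2/3}\|\zeta\|_V).
$$

The operator $\mathcal L$ is multiplication by $a$ minus a compact operator. If $\mathcal Ly=0$, then $y/j$ is bounded and
$$
0=\int\frac yj\,\mathcal Ly=\int y^2\Big(\frac{\nu_0}{F_0}+\frac{\nu_\infty}{1-F_0}\Big)+\frac12\iint k(t,u)\{y(t)-y(u)\}^2\,dt\,du .
$$
So $y=0$, and $\mathcal L$ is invertible by the Fredholm alternative.

If $\zeta=(\mathcal L^*)^{-1}\pi$, then $a\zeta=\pi+\int k(\cdot,u)j(u)\zeta(u)\,du$. As $k$ is Lipschitz, $\|\zeta\|_V\le C\|\pi\|_V$, which proves (A3). In particular $\int k(t,u)e(u)\,du\prec n^{-1/2}$. Taking $\zeta=\pi/a$ now gives (A4). ∎

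### A·3. *The proof of Proposition 2*

We compare $\hat F$ with a linearised estimator, in the spirit of Groeneboom & Wellner (1992) and Groeneboom (1996). Related Brownian approximations were used for the $L_p$ error of monotone estimators by Groeneboom et al. (1999) and Durot (2007).

Fix a small $\delta>0$ and put $\ell=n^{-1/3+\delta}$ and $\eta=n^{-5/6+2\delta}$. Replacing $\hat F-F_0$ by $e$ changes the integral by $O_\prec(n^{-1})$. Points within $2\ell$ of $0$ or $1$ contribute $O_\prec(\ell^3)$ and will be ignored.

*Step 1: local description.* Let $Q_1,\dots,Q_n$ be the grid cells. Let $\tilde F$ be the isotonic regression of the numbers $n\int_{Q_i}F_0+n\bar X(Q_i)$, viewed as a step function. Then $\bar X(0,t]-\int_0^t(\tilde F-F_0)$ is nonnegative on the grid and vanishes at $0$, at $1$ and at the jumps of $\tilde F$. The argument in Step 2 of Lemma 2 gives $\tilde F-F_0\prec n^{-1/3}$ on $[\ell,1-\ell]$. Let $\tilde e$ be $\tilde F-F_0$ truncated to $[-\ell,\ell]$.

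Fix $r\in[2\ell,1-2\ell]$. On the window $|t-r|\le\ell$ put
$$
\mathcal V(t)=\tfrac12f(r)(t-r)^2+\bar X(0,t]-\bar X(0,r].
$$
With high probability, each of $\hat F-F_0(r)$ and $\tilde F-F_0(r)$ has a primitive $\mathcal C$ such that
$$
\mathcal C\le\mathcal V+\eta\ \text{ on the window},\qquad \mathcal C\ge\mathcal V-\eta\ \text{ at the kinks of }\mathcal C. \tag{A8}
$$

For $\tilde F$ this follows from the property just stated. For $\hat F$ use (A6) and (A7). Freezing $a$ and $f$ at $r$ costs $O_\prec(\ell^3)$, and the integral part of $\mathcal L$ costs $O_\prec(\ell n^{-1/2})$. The third term in (A7) involves only observations with $L$ in the window and $1-\ell<R\le1$. These form a fraction $O_\prec(\ell^2)$ of the sample, so that term is $\prec\ell n^{-1/2}$ by the Cauchy–Schwarz inequality.

*Step 2: coupling.* Take two such points with $|r-r'|\ge n^{-1/4}$. Making the sample size Poisson changes the increments of $\bar X$ in their windows by $O_\prec(n^{-3/4}\ell^{1/2})$. Removing the centred contribution of the observations with an endpoint in each window changes them by $O_\prec(\ell n^{-1/2})$.

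By separation, no observation has both endpoints in one window. What remains is therefore a pair of independent centred compound Poisson processes with independent increments. Their jumps are $O(1/n)$, and the first has variance density $\{1/J(r)+O(\ell)\}/n$.

By Sakhanenko (1985), for $p>2$, independent centred variables $\xi_i$ can be coupled with independent centred normal variables $\xi_i'$ of the same variances so that
$$
E\max_k\Big|\sum_{i\le k}(\xi_i-\xi_i')\Big|^p\le C_p\sum_iE|\xi_i|^p .
$$
Apply this, with $p$ large, to $n$ times the increments over the grid cells. Freezing the variance density costs a further $O_\prec(\ell n^{-1/2})$, by the modulus of continuity of Brownian motion. Thus for any $k$, outside an event of probability $O(n^{-k})$, $\mathcal V$ is within $\eta$ of
$$
\mathcal V_B(t)=\tfrac12f(r)(t-r)^2+\{nJ(r)\}^{-1/2}\mathbb B(t-r).
$$
The same holds at $r'$, with an independent Brownian motion.

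*Step 3: slopes.* Let $\mathcal C_B$ be the greatest convex minorant of $\mathcal V_B$ on $\mathbb R$. We use the following facts, obtained by rescaling from Groeneboom (1989) and Groeneboom (2011, Lemmas 2·3 and 2·8).

- The slope $\mathcal C_B'(r)$ has a symmetric law.
- The vertices form a stationary point process of intensity at most $C\{nJ(r)\}^{1/3}$.
- The window contains $O_\prec[\ell\{nJ(r)\}^{1/3}]$ vertices, and with high probability each of its subintervals of length $\ell/4$ contains one.

With high probability each such subinterval also contains a kink of $\mathcal C$.

By (A8), $\mathcal C\ge\mathcal C_B-2\eta$ at the kinks of $\mathcal C$, and $\mathcal C_B\ge\mathcal C-2\eta$ at the vertices of $\mathcal C_B$. Convexity extends both inequalities to $|t-r|\le\ell/2$. Let $d(t)$ be the distance from $t$ to the nearest vertex of $\mathcal C_B$. Then
$$
|\mathcal C'(t)-\mathcal C_B'(t)|\le4\eta/d(t)\qquad(|t-r|\le\ell/4). \tag{A9}
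$$
The integral of $1\wedge\{\eta/d(t)\}$ is $O(\eta\log n)$ per vertex. Also $J(r)\le C/\{r(1-r)\}$, so $J^{1/3}$ is integrable. Applying (A9) to both estimators and summing over windows gives
$$
\|e-\tilde e\|_1\prec\eta n^{1/3}. \tag{A10}
$$

At $t=r$ we have $\Pr\{d(r)\le y\}\le Cy\{nJ(r)\}^{1/3}$. So $\tilde e(r)$ is within $C\eta\{nJ(r)\}^{1/3}\log n$ in mean of $\mathcal C_B'(r)$ truncated to $[-\ell,\ell]$. The truncated Brownian slopes at $r$ and $r'$ are independent and centred. Hence
$$
\Phi(s,t)=\int_s^t\tilde e(r)\tilde e(r-s)\,dr\quad\text{satisfies}\quad |E\Phi(s,t)|\le C\ell\eta n^{1/3}\log n .
$$

*Step 4: concentration.* Isotonic regression is an $\ell_1$ contraction (Yang & Barber, 2019). Changing one observation therefore changes $\tilde e$ by at most $C/n$ in $L_1$, and $\Phi$ by at most $C\ell/n$. The bounded differences inequality (McDiarmid, 1989) gives $\Phi-E\Phi\prec\ell n^{-1/2}$.

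This bound is uniform in $(s,t)$, because $F_0+\tilde e$ is bounded and monotone, which makes $\Phi$ Lipschitz. With (A10), the integral in the proposition is $\prec n^{-5/6+3\delta}$, and $\delta$ is arbitrary. ∎

Integration by parts gives the form needed below:
$$
\int_0^1\pi(r)e(r-u)e(r-s)\,dr\prec n^{-5/6}\|\pi\|_V\qquad(|u-s|\ge n^{-1/4}). \tag{A11}
$$

### A·4. *A preliminary rate for the NPLSE*

Put $g=\hat G-G_0$ and $\Psi(x)=\int_0^xg$. Integration by parts gives
$$
(\Delta\,Ag)(l,l+w)=f(l)\Psi(w)+\int_0^w\Psi(y)f'(l+w-y)\,dy. \tag{A12}
$$
Let $dG$ include the mass $G(0)$ at zero. Then $AG=\int\phi_u\,dG(u)$, where
$$
\phi_u=\{F_0(R-u)-F_0(L)\}_+/\Delta .
$$
Define $\hat\phi_u$ and $\phi_u^\circ$ in the same way from $\hat F$ and $F^\circ$. Put $\beta_u=\phi^\circ_u-\phi_u$ and $\beta_u^\sharp=\hat\phi_u-\phi_u^\circ$. All these functions are zero when $R=\infty$. Otherwise
$$
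\Delta_{F^\circ}\beta_u=b_u:=1(W>u)\{e(R-u)-e(L)\}-\phi_u\{e(R)-e(L)\}. \tag{A13}
$$
It follows that
$$
|\beta_u|\le1\wedge(6\|e\|_\infty/\Delta),\qquad |\beta_u-b_u/\Delta|\le C\|e\|_\infty^2/\Delta^2 .
$$
Also $|\beta^\sharp_u|\le Ce^\sharp(R)$ with high probability. Since $P(\Delta\le y)\le Cy^2$, we obtain
$$
\mathbb P_n(\hat\phi_u-\phi_u)^2\prec n^{-2/3},\qquad \mathbb P_n\varepsilon(\hat\phi_u-\phi_u)\prec n^{-5/6}. \tag{A14}
$$
For the second bound, condition on the intervals, which determine $\hat F$, and use Rosenthal's inequality. Uniformity holds because $\hat\phi_u$ and $\phi_u$ are monotone in $u$, so their vectors of sample values have $1/n$-nets of polynomial size.

The NPLSE satisfies
$$
\mathbb P_n\{(\hat A\hat G-Y)\,\hat A(G-\hat G)\}\ge0\qquad(G\in\mathcal G). \tag{A15}
$$
Taking $G=G_0$ and using (A14) gives $\mathbb P_n(Ag)^2\le C|\mathbb P_n\varepsilon Ag|+O_\prec(n^{-2/3})$. Lemma 1(ii), applied to $Ag$ and $(Ag)^2$, then yields
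$$
P(Ag)^2,\quad \mathbb P_n(Ag)^2,\quad \mathbb P_n\varepsilon Ag\ \prec\ n^{-2/3}. \tag{A16}
$$

At $l=0$, (A12) is a Volterra equation of the second kind for $\Psi$, and so has a bounded inverse on $L_2$. This gives the first of the bounds
$$
\|\Psi\|_2\prec n^{-1/3},\quad\|\Psi\|_\infty\prec n^{-2/9},\quad\|g\|_2\prec n^{-1/9},\quad\sup_{[\omega,1-\omega]}|g|\prec n^{-2/15}. \tag{A17}
$$
The second holds because $\Psi$ is Lipschitz, and the third because $\int g^2\le\|\Psi\|_\infty\|g\|_V$. For the fourth, suppose that $|g(x)|=y$. By monotonicity, $g$ keeps its sign and exceeds $y/2$ in modulus on an adjacent interval of length $(y\wedge\omega)/C$. Hence $y^2(y\wedge\omega)^3\le C\|\Psi\|_2^2$.

For a bounded function $V(l,r)$ define
$$
\mathcal TV(s)=\int V(l,l+s)f(l)\,\nu^s(dl)+\int_s^1\!\!\int V(l,l+w)f'(l+w-s)\,\nu^w(dl)\,dw .
$$
By (A12) and direct differentiation,
$$
P(V\,Ag)=\int\Psi\,\mathcal TV,\qquad \frac{d^2}{ds^2}P(V\phi_s)=\mathcal TV(s). \tag{A18}
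$$

### A·5. *The proof of Theorem 2*

Put $p=-\psi'$, so that $\int\psi g=\int p\Psi$.

*Step 1: the function $\gamma$.* We solve $\mathcal TA\gamma=p$ in the form $\int_0^w\gamma=wz(w)$. For continuous $z$, let $V$ be the function that (A12) assigns to the primitive $wz(w)$. Then
$$
\mathcal TV(s)=sI(s)z(s)+\mathcal Kz(s)
$$
for an integral operator $\mathcal K$.

The function $w/\Delta(l,l+w)$ is positive and $C^3$, so $sI(s)$ is positive and $C^2$ on $[0,1]$. The $w$-derivative of $w^{-1}\int_0^wyz(y)f'(l+w-y)\,dy$ is
$$
z(w)f'(l)+\int_0^1yz(wy)\{wf''(l+w-wy)-f'(l+w-wy)\}\,dy .
$$
It follows that $\mathcal K$ maps $C^i$ boundedly into $C^{i+1}$ for $i=0,1$.

If $\mathcal TV=0$, then $PV^2=\int sz(s)\mathcal TV(s)\,ds=0$, and the Volterra equation at $l=0$ gives $z=0$. The Fredholm alternative therefore provides a solution with $\|z\|_{C^2}\le C\|p\|_{C^2}$. So $\gamma\in C^1$, $V=A\gamma\in C^2$ and $\int p\Psi=P(V\,Ag)$. The same argument gives uniqueness.

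*Step 2: a score equation.* Normalise so that $\|p\|_{C^2}\le1$. By Condition 3, $G_0\pm t\gamma\in\mathcal G$ for a fixed $t>0$. We use these two functions in (A15); perturbing the true function in this way is a device of Nickl (2007). By (A14) and (A16),
$$
t\,|\mathbb P_n(\hat A\hat G-Y)\hat A\gamma|\le|\mathbb P_n(\hat A\hat G-Y)\hat Ag|\prec n^{-2/3}.
$$
The same bounds allow $\hat A\gamma$ to be replaced by $V$. Lemma 1(ii) and Lemma 2 then give
$$
P(V\,Ag)=\mathbb P_n\varepsilon V-\int\mathbb P_n(\beta_uV)\,d\hat G(u)+O_\prec(n^{-2/3}).
$$

Next, $\mathbb P_n(\beta_uV)=\int b_uV\,d\nu+O_\prec(n^{-7/12})$. Indeed, the set $\{\Delta<n^{-1/4}\}$ contributes $O_\prec(n^{-7/12})$ to each side. On its complement, replace $\beta_u$ by $b_u/\Delta$. Then apply Lemma 1(i) to the functions $b_u$, with $\chi=V1(\Delta\ge n^{-1/4})/\Delta$ and $r=1$. Both operations cost $O_\prec(n^{-2/3})$.

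*Step 3: the first stage.* Let $\Pi_G$ be $\Pi$ with $G$ in place of $G_0$. By (A13) and Fubini's theorem,
$$
\iint b_uV\,d\nu\,dG(u)=\int\Pi_G\,de=-\int e\,\Pi_G' .
$$
Put $\Omega(t,r)=\nu_0(r)V(0,r)+\int_0^t(\nu_1V)(l,r)\,dl$. Then
$$
\begin{aligned}
\Pi_G'(t)={}&-G(1-t)\Omega(t,1)+\int_0^{1-t}G(y)\,\partial_t\{\Omega(t,t+y)\}\,dy+\nu_0(t)(V\,AG)(0,t)\\
&+\int_0^t(\nu_1V\,AG)(l,t)\,dl-\int_t^1(\nu_1V\,AG)(t,r)\,dr .
\end{aligned}
$$
Since $Ag(0,t)=\{t/F_0(t)\}\int_0^1g(ty)f(t-ty)\,dy$, this shows that $\|\Pi_g'\|_V\le C$ and $\|\Pi_g'\|_1\le C\|g\|_2$. By (A2), (A4), (A17) and Lemma 1(iii), $\int e\Pi_g'\prec n^{-5/9}$. Hence
$$
\int p\Psi=\mathbb P_n\varepsilon V+\int e\,\Pi'+O_\prec(n^{-5/9}).
$$

Now apply (A3) and put $\vartheta=j(\mathcal L^*)^{-1}\Pi'$. Since $a=jJ$, this is the unique bounded solution of the equation in the theorem. The two terms of the influence function are centred and uncorrelated. The first has positive variance, because $G_0'>0$ implies $v>0$. ∎

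The bounds above also hold for a deterministic $p$ that depends on $n$. Thus
$$
\int p\Psi\prec n^{-1/2}\|p\|_{C^2}. \tag{A19}
$$

### A·6. *Expansion of the optimality conditions*

Let $D(s)$ be $\mathbb P_n\{(\hat A\hat G-Y)\hat\phi_s\}$ minus its infimum over $s\in[0,1]$. Moving a little mass of $d\hat G$ from a jump to any other point keeps $\hat G$ in $\mathcal G$. So (A15) gives
$$
D\ge0,\qquad D=0\ \text{ at every jump of }\hat G. \tag{A20}
$$

Put $\Theta(s)=P(\phi_sAg)$. By (A12) and (A18), $\Theta''(s)=I(s)\Psi(s)+\int\kappa(s,y)\Psi(y)\,dy$, where
$$
\kappa(s,y)=\int\frac{f(l)f'(l+|s-y|)}{\Delta\{l,l+(s\vee y)\}}\,\nu^{s\vee y}(dl)+\int_{s\vee y}^1\!\int\frac{f'(l+w-s)f'(l+w-y)}{\Delta(l,l+w)}\,\nu^w(dl)\,dw .
$$
For $s\ge\omega$, this kernel is Lipschitz with constant $\prec1$. Hence
$$
\Theta'''=Ig+O_\prec(n^{-2/9})\quad\text{on }[\omega,1]. \tag{A21}
$$
For fixed $x\in(0,1)$, smoothing $\kappa(x,\cdot)$ gives a uniform approximation with error $O(n^{-1/12})$ and $C^2$ norm $O(n^{1/12})$. By (A17) and (A19),
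$$
\Theta''(x)=I(x)\Psi(x)+O_\prec(n^{-5/12}). \tag{A22}
$$

For a function $p$ on $[0,1]$, extended by zero, put
$$
\pi_s^p(t)=c(s)p(s-t)+(cp)(s+t).
$$
Define the noise $Z$ and the cross term $\Lambda$, up to constants, by
$$
Z'(s)=\mathbb P_n\Big\{\frac{\varepsilon f(L)}{\Delta}1(\omega<W\le s)\Big\}+\int_{(\omega,s]}cm\,d\bar X,\qquad
\Lambda'(s)=\int\pi_s^g\,d\bar X .
$$

Call a function $\rho$ *negligible* if, on every interval of length $h$, it is within $O_\prec(\theta h^4)$ of an affine function. Each of the following suffices:

- $\rho\prec n^{-5/6}$;
- $\rho''\prec n^{-1/2}$;
- the increments of $\rho'$ over distances at most $h$ are $\prec\theta h^3=n^{-11/18}$.

Convolution with a smooth symmetric kernel of width $h$ decomposes a negligible function as
$$
\rho=\rho_0+\rho_2,\qquad\rho_0\prec\theta h^4,\qquad\rho_2''\prec\theta h^2. \tag{A23}
$$

**LEMMA 3.** *On $[2\omega,1-2\omega]$ we have $D=\Theta-Z+\Lambda+\rho_*+\rho$, where $\rho$ is negligible and*
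$$
\rho_*(s)\prec n^{-2/3}\Big\{n^{-1/4}+\sup_{|u-s|\le n^{-1/4}}|g(u)|\Big\}.
$$
*On this interval $\|\Lambda'\|_2\prec\theta h^3$, and the increments of $Z'$ and $\Lambda'$ over distances at most $h$ are $\prec h^3$.*

*Proof.* Put $B=\int\beta_u\,d\hat G(u)$ and $B^\sharp=\int\beta^\sharp_u\,d\hat G(u)$. Up to a constant,
$$
D(s)=\mathbb P_n\{(Ag+B+B^\sharp-\varepsilon)(\phi_s+\beta_s+\beta_s^\sharp)\}.
$$
Only observations with $\omega<W\le1$ contribute. For these, $1/\Delta\prec1$, $Ag\prec n^{-2/9}$, $\beta_u\prec n^{-1/3}$ and $\beta_u-b_u/\Delta\prec n^{-2/3}$. Also
$$
\partial_s\phi_s=-1(W>s)f(R-s)/\Delta .
$$

*Step 1: the terms containing $\varepsilon$ or $\sharp$.* By (A14), $\mathbb P_n\varepsilon(\beta_s+\beta_s^\sharp)$ is negligible. By Lemma 2, $\mathbb P_nB^\sharp\phi_s$ has derivative $\prec n^{-2/3}$, and the other terms containing $\sharp$ are $\prec n^{-8/9}$.

In $\partial_s\mathbb P_n\varepsilon\phi_s$, replace $f(R-s)$ by $f(L)$. The difference has derivative $\mathbb P_n\{\varepsilon1(W>s)f'(R-s)/\Delta\}\prec n^{-1/2}$. This produces the first part of $Z$.

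*Step 2: passing from $\mathbb P_n$ to $P$.* Let $U$ stand for $Ag$ or $\beta_u$, restricted to $W>\omega$. It lies in a class with $\alpha_0\prec n^{-2/9}$ and $\alpha_1\prec1$. The product $U\beta_s$ lies in a class with $\alpha_0\prec n^{-5/9}$ and $\alpha_1\prec n^{-2/9}$. For $|s-s'|\le h$, Lemma 1(i) gives
$$
(\mathbb P_n-P)U\beta_s\prec n^{-8/9},\qquad(\mathbb P_n-P)U(\partial_s\phi_s-\partial_s\phi_{s'})\prec n^{-1/9}h^3 .
$$
Both terms are negligible, and remain so after integration against $d\hat G(u)$. We are left with $\Theta(s)+P(B\phi_s)+P\{(Ag+B)\beta_s\}$.

*Step 3: the term $P(B\phi_s)$.* Its second derivative is $\mathcal TB(s)$. Replace $\beta_u$ by $b_u/\Delta$. Apart from the contribution of the atom of $\nu^s$, every term integrates $e$, over $l$ or over $w$, against a function of variation $\prec1$. These terms are $\prec n^{-1/2}$ by (A3).

The atom contributes
$$
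c(s)\Big\{\int e(s-u)\,d\hat G(u)-e(s)A\hat G(0,s)\Big\}.
$$
Here $\int e(s-u)\,dG_0(u)=G_0(0)e(s)+O_\prec(n^{-1/2})$ and $e(s)Ag(0,s)\prec n^{-5/9}$. Moreover $\int e(s-u)\,dg(u)$ is the derivative of $\int g(s-t)e(t)\,dt$, which is $\prec n^{-1/2}$. Hence
$$
\mathcal TB(s)=\frac d{ds}\Big\{c(s)\int g(s-t)e(t)\,dt\Big\}-c(s)m(s)e(s)+O_\prec(n^{-1/2}). \tag{A24}
$$

*Step 4: the term $P\{(Ag+B)\beta_s\}$.* It equals $\int(Ag+B)b_s\,d\nu+O_\prec(n^{-8/9})$. The part of $b_s$ that contains $\phi_s$ gives $P(V\phi_s)$, with $V\prec n^{-5/9}$ not depending on $s$. This is negligible by (A18). What remains is
$$
\int_{s<w\le1}(Ag+B)\{e(r-s)-e(l)\}\,d\nu .
$$

Consider first $Ag$, written as in (A12). On $l>0$, integrate over $l$ at fixed $w$ and use (A3). The total is $\prec n^{-1/2}\|\Psi\|_1\prec n^{-5/6}$. On $l=0$, the integral term of (A12) has variation $\prec\|\Psi\|_1$ and obeys the same bound.

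With $\bar e(t)=\int_0^te$, the rest of the $Ag$ term is
$$
\int_s^1(c\Psi)(w)e(w-s)\,dw=(c\Psi)(1)\,\bar e(1-s)-\int_s^1(c\Psi)'(w)\,\bar e(w-s)\,dw .
$$
By (A2) and (A4), the first term on the right oscillates by $O_\prec(n^{-2/9}h^3)=O_\prec(\theta^2h^4)$ over distance $h$, and is negligible. Since $c'\Psi$ has variation $\prec n^{-1/9}$ on $[\omega,1]$, the derivative of the second term is
$$
\int(cg)(s+t)e(t)\,dt+O_\prec(n^{-11/18}). \tag{A25}
$$

Now consider $B$. Up to $O_\prec(n^{-1})$, its contribution is the integral against $d\hat G(u)$ of
$$
\int_{s\vee u<w\le1}\{e(r-u)-\phi_ue(r)-(1-\phi_u)e(l)\}\{e(r-s)-e(l)\}\,\frac{d\nu}\Delta .
$$
Products with exactly one factor $e(l)$ are $\prec n^{-5/6}$, by integrating over $l$ first and using (A3). The term with $e(l)^2$ has $s$-derivative $\prec n^{-2/3}$. By (A11), the term with $e(r)e(r-s)$ is $\prec n^{-5/6}$, and so is the term with $e(r-u)e(r-s)$ when $|u-s|\ge n^{-1/4}$. For the remaining $u$, this last term is $\prec n^{-2/3}$, and its integral is $\rho_*$.

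*Step 5: conclusion.* By (A4) and (A17), replacing $e(t)\,dt$ by $d\bar X$ in (A24) and (A25) changes $D$ by a negligible function. This proves the expansion.

The increments of $Z'$ are bounded by Rosenthal's inequality and (A2). Those of $\Lambda'$ are bounded by Lemma 1(iii), since $\pi_s^g-\pi_{s'}^g$ has $L_1$ norm $\prec h$ and variation $\prec1$.

Finally, the Fourier transform of $\bar X$ is bounded, and by Hoeffding's inequality it is $\prec n^{-1/2}$ at frequencies $|\xi|\le n^2$. The transforms of $g$ and $cg1_{[\omega,1]}$ are $\prec1/|\xi|$. Plancherel's theorem gives $\|\Lambda'\|_2\prec n^{-1/2}\|g\|_2+n^{-1}\prec\theta h^3$. ∎

### A·7. *The proof of Theorem 1(a)*

The next lemma is deterministic.

**LEMMA 4.** *There is a constant $C_0$ such that the following holds for large $n$. Let $x\in[3\omega,1-3\omega]$ and $r\ge h$. Suppose that on the window $|s-x|\le n^{-1/10}$ we have $|g|\le n^{-1/8}$ and $|\Theta'''-Ig|\le h$, and that $\Theta-D$ is within $r^4+r^2(s-x)^2$ of an affine function. Then on the window*
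$$
|g(s)|\le\tfrac12G_0'(x)\max(C_0r,|s-x|).
$$

*Proof.* Let $\lambda$ be the smallest nonnegative number for which the conclusion holds with $\lambda$ in place of $C_0r$. Then $\lambda=O(n^{-1/8})$. If the lemma fails, there is a sequence of cases with $n\to\infty$ and $\lambda/r\to\infty$. By minimality, $|g(s)|>G_0'(x)\lambda/4$ for some $s$ with $|s-x|<\lambda$. Put
$$
\Gamma_n(t)=\frac{\hat G(x+\lambda t)-G_0(x)}{G_0'(x)\lambda},\qquad D_n(t)=\frac{D(x+\lambda t)}{G_0'(x)I(x)\lambda^4}.
$$
Locally uniformly, $|\Gamma_n(t)-t|\le\max(1,|t|)/2+o(1)$. By Helly's theorem, a subsequence converges to a nondecreasing function $\Gamma$. The support of $d\Gamma$ is unbounded in both directions.

The hypotheses give, locally uniformly,
$$
D_n(t)=q_n(t)+\tfrac12\int_0^t(t-u)^2\{\Gamma(u)-u\}\,du+o(1),
$$
where $q_n$ is a quadratic polynomial. Every support point of $d\Gamma$ is a limit of jumps of $\Gamma_n$, at which $D_n=0$. Three such points force $q_n$ to converge. So $D_n$ converges to a nonnegative $C^2$ function $D_\infty$ that vanishes on the support of $d\Gamma$.

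On a gap $(t_1,t_2)$ of the support, $D_\infty$ would have fourth derivative $-1$ and double zeros at both ends. It would equal $-(t-t_1)^2(t-t_2)^2/24$, which is negative. So there is no gap, $D_\infty\equiv0$, and $\Gamma(t)=t$. By monotonicity, $\Gamma_n(t)\to t$ uniformly on $[-1,1]$. This contradicts the minimality of $\lambda$. ∎

By (A17), $\rho_*\prec h^4$. So Lemma 3 shows that $\Theta-D$ has a decomposition (A23) without the factor $\theta$. Lemma 4, with $r=n^\delta h$, gives
$$
g\prec h\quad\text{on }[3\omega,1-3\omega]. \tag{A26}
$$
This proves part (a). ∎

We record three consequences on $[4\omega,1-4\omega]$. First, $\rho_*\prec n^{-13/15}$ is negligible. Second, the jumps of $\hat G$ are $O_\prec(h)$ apart. Third,
$$
D\prec h^4,\qquad\Theta''\prec h^2. \tag{A27}
$$
To see (A27), consider an interval of length $n^\delta h$ around $s$. There $D$ is within $O_\prec(n^{3\delta}h^4)$ of a quadratic with second derivative $\Theta''(s)$. It also vanishes at three points whose mutual distances are of order $n^\delta h$.

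### A·8. *Removal of the cross term*

**LEMMA 5.** *Fix $x\in(0,1)$. Then $\Lambda'(s)-\Lambda'(s')=o_p(h^3)$, uniformly over $s,s'$ within $n^{-1/10}$ of $x$ with $|s-s'|\le h$.*

*Proof.* Put $H=\theta^{1/12}$. Take $O(1/H)$ consecutive hat functions $\chi_i$, with supports of length $2H$ inside $[4\omega,1-4\omega]$, whose sum is one on $[5\omega,1-5\omega]$. Let $\chi_0=1-\sum_{i\ge1}\chi_i$. We bound the contribution of each $\chi_ig$ to $\Lambda'$.

*Step 1: resampling outside a block.* Fix a hat function $\chi$ with support $Q_0$. Call an observation *near* if $L$, $R$ or $W$ lies in $Q_0$. Keep the near observations. Replace each of the others by an independent draw from $P$ conditioned on not being near, and mark quantities computed from the new sample with an asterisk.

The new sample has the same law as the original, so all previous bounds apply to it. Moreover, $Z-Z^*$ is affine on $Q_0$.

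Put $\tilde g=\hat G-\hat G^*$ and $\Gamma=(\Theta-\Theta^*)''$. By Lemma 3, (A21) and (A23), on $Q_0$ we can write $D-D^*=\rho_0+\mathcal D$, where
$$
\mathcal D'=q+(\Lambda-\Lambda^*)',\qquad q'=\Gamma+\rho_2'',\qquad\Gamma'=I\tilde g+O_\prec(\theta^2h).
$$
By (A26) and (A27), $\tilde g\prec h$, $\Gamma\prec h^2$ and $\mathcal D\prec h^4$. On intervals of length $h$, $q$ oscillates by $O_\prec(h^3)$. Integrating $\mathcal D'$ over such intervals and summing gives $\int_{Q_0}|q|\prec h^3$.

By (A20), $(D-D^*)\,d\tilde g=-D^*d\hat G-D\,d\hat G^*\le0$. Two integrations by parts, with $\|(\Lambda-\Lambda^*)'\|_2\prec\theta h^3$ and $h/H\le\theta$, give
$$
\begin{aligned}
0\ge\int\chi I(D-D^*)\,d\tilde g&=-\int\chi Iq\tilde g+O_\prec(\theta h^4)\\
&=-\int\chi q\Gamma'+O_\prec(\theta h^4)=\int\chi\Gamma^2+O_\prec(\theta h^4).
\end{aligned}
$$
Thus $\|\chi\Gamma\|_1\prec\theta^{1/2}h^2$.

The function $\chi I\tilde g$ has variation $\prec1$ and equals $(\chi\Gamma)'+O_\prec(\theta^2h)$. Comparing it with its moving average of width $\eta=\theta^{1/4}h$ gives
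$$
\|\chi\tilde g\|_1\prec\eta+\|\chi\Gamma\|_1/\eta+\theta^2h\prec\theta^{1/4}h .
$$
By Lemma 1(iii), the contribution of $\chi\tilde g$ to $\Lambda'$ is $\prec\theta^{1/8}h^3=H^{3/2}h^3$.

*Step 2: the contribution of $\chi g^*$.* Write $\pi_s=\pi_s^{\chi g^*}$. By (A26) and monotonicity,
$$
\|\pi_s\|_\infty\prec h,\qquad\|\pi_s\|_1\prec Hh,\qquad\|\pi_s\|_V\prec H .
$$
For all $s$ in question, $\pi_s$ is supported in a fixed set $Q'$. This set consists of two intervals of length $3H$, around $x-Q_0$ and $Q_0-x$.

Only $O(1)$ blocks, those near $x/2$, have $Q'\cap Q_0\ne\emptyset$. For them Lemma 1(iii) gives $\int\pi_s\,d\bar X\prec Hh^3$.

For any other block, split $\bar X=\bar X_1+\bar X_2$ into the centred contributions of the near observations and of the rest. If $Q\subset Q'$, an observation is near and has an endpoint in $Q$ with probability at most $CH|Q|$. Indeed, this event is impossible when $L=0$ or $R=\infty$, and $\nu_1$ is bounded. Hence $\bar X_1(Q)\prec(H|Q|/n)^{1/2}+n^{-1}$, and Lemma 1(iii) gives $\int\pi_s\,d\bar X_1\prec H^{3/2}h^3$.

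Given the new sample, $\pi_s$ is fixed, and the discarded observations are independent draws from the conditional law. Apply Hoeffding's inequality to them, and to the number of near observations. This gives $\int\pi_s\,d\bar X_2\prec hn^{-1/2}=h^{7/2}$ on a grid of values of $s$ of mesh $1/n$. Between grid points, $\int\pi_s\,d\bar X$ changes by $O_\prec(1/n)$, by Lemma 1(iii).

Summing over blocks, the contribution of $(1-\chi_0)g$ to $\Lambda'$ is $\prec H^{1/2}h^3$.

*Step 3: the boundary.* Write $g=g_1+g_2$, where $G_0+g_1$ is $\hat G$ truncated to $[G_0(0),G_0(1)]$. The function $g_2$ is supported on an initial and a terminal interval. On each of them $g$ has constant sign and $|g_2|\le|g|$. So $\|g_2\|_1\le3\|\Psi\|_\infty\prec n^{-2/9}$, and $\chi_0g_2$ contributes $O_\prec(\theta h^3)$.

By (A26) and monotonicity, $\|\chi_0g_1\|_V\le C\omega$ with high probability. The function $c$ is bounded and Lipschitz on $[x/2,1]$. Hence $\pi_s^{\chi_0g_1}-\pi_{s'}^{\chi_0g_1}$ has variation at most $C\omega$ and $L_1$ norm at most $C\omega h$.

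By Bernstein's inequality, with probability tending to one,
$$
|\bar X(Q)|\le C\{(|Q|\log n/n)^{1/2}+\log n/n\}\quad\text{for all }Q.
$$
Lemma 1(iii) bounds the remaining increment by $O_p\{\omega(\log n)^{1/2}h^3\}=o_p(h^3)$. ∎

### A·9. *The proof of Theorem 1(b) and (c)*

For small $t$, the increments $Z'(x+u)-Z'(x)$ with $|u|\le t$ form a centred empirical process. Its index class has polynomial covering numbers and an envelope with second and fourth moments $O(t)$. Theorem 2·14·1 of van der Vaart & Wellner (1996) bounds the expected supremum by $C(t/n)^{1/2}$. Summing over $t=2^ih$ gives
$$
\sup_{|t|\le n^{-1/10}}\frac{|Z'(x+t)-Z'(x)|}{h^3+h^2|t|}=O_p(1). \tag{A28}
$$

The two parts of $Z'$ are uncorrelated, because $E(\varepsilon\mid L,R)=0$. Their variance densities are $\sigma_0^2/n$ and $\sigma_1^2/n$. These are continuous, since the first two conditional moments of $Y$ are continuous in $(l,r)$. By Theorem 2·11·22 of the same book,
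$$
h^{-3}\{Z'(x+ht)-Z'(x)\}\Rightarrow I(x)\,\tau\,\mathbb B(t)
$$
in the topology of uniform convergence on compact sets.

By (A28) and Lemmas 3 and 5, Lemma 4 applies with $r=O_p(h)$. Put $\Gamma_n(t)=\{\hat G(x+ht)-G_0(x)\}/h$. Then, locally uniformly,
$$
|\Gamma_n(t)-G_0'(x)t|\le\tfrac12G_0'(x)\max\{O_p(1),|t|\}+o(1). \tag{A29}
$$
Define
$$
\mathcal Y_n(t)=\frac{Z(x+ht)-Z(x)-htZ'(x)}{I(x)h^4}+\frac{G_0'(x)t^4}{24},\qquad
\mathcal H_n(t)=\frac{\Theta(x+ht)}{I(x)h^4}+\frac{G_0'(x)t^4}{24}+l_n(t).
$$
By Lemmas 3 and 5, the affine function $l_n$ can be chosen so that, locally uniformly,
$$
\mathcal H_n(t)-\mathcal Y_n(t)=D(x+ht)/\{I(x)h^4\}+o_p(1).
$$
By (A21) and (A22), $\mathcal H_n'''=\Gamma_n+o_p(1)$ and $\mathcal H_n''(0)=\Psi(x)/h^2+o_p(1)$.

By (A29), $\Gamma_n$ is tight in $L_{1,\mathrm{loc}}$. It also has three jumps whose positions and inverse mutual distances are $O_p(1)$. At these jumps $\mathcal H_n=\mathcal Y_n+o_p(1)$. So $\mathcal H_n$ and its first two derivatives are tight at zero, and $\mathcal H_n$ is tight in $C^2$ on compact sets.

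Let $(\mathcal H,\mathcal Y)$ be a subsequential weak limit. Then $\mathcal Y(t)=\tau\int_0^t\mathbb B+G_0'(x)t^4/24$, and $\mathcal H''$ is convex. By (A20), $\mathcal H\ge\mathcal Y$. Equality holds on the support of $d\mathcal H'''$, because each support point is a limit of jumps. Brownian scaling and the uniqueness in (2) identify the law of $\mathcal H$ as that of
$$
t\mapsto\tau\lambda^{3/2}\,\mathbb H(t/\lambda),\qquad\lambda=\{24\tau/G_0'(x)\}^{2/5}.
$$
Since $\Gamma_n$ is monotone and $\mathcal H'''$ is almost surely continuous at zero,
$$
\{\Gamma_n(0),\mathcal H_n''(0)\}\to_d\{\mathcal H'''(0),\mathcal H''(0)\}.
$$
This is part (b).

When $F_0$ is known, a minimiser with finitely many jumps exists by Carathéodory's theorem. The arguments of Sections A·4–A·9 then apply with $e$, $e^\sharp$ and $\bar X$ equal to zero. This gives part (c). ∎

### A·10. *The proof of Proposition 1*

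Let $\varphi$ be smooth and supported in $[-1,1]$, with $\varphi(0)\varphi'(0)\ne0$ and sufficiently small $C^2$ norm. Put $G_1(y)=G_0(y)+h\varphi'\{(y-x)/h\}$. For large $n$, this function satisfies Condition 3 and is within $\eta$ of $G_0$ in $C^1$. By (A12), $P\{A(G_1-G_0)\}^2\le Ch^5=C/n$.

Under $G_i$, take $Y(y)=M1\{\xi\le G_i(y)/M\}$, with $\xi$ uniform on $[0,1]$. Given an interval with $R\le1$, the variable $Y/M$ is Bernoulli with parameter $AG_i/M$, which is bounded away from $0$ and $1$. The Kullback–Leibler divergence between the two laws of the sample is therefore bounded.

The two values of $G(x)$ differ by $h|\varphi'(0)|$, and those of $\int_0^xG$ by $h^2|\varphi(0)|$. The two-point bound (Tsybakov, 2009, Theorem 2·2) completes the proof. ∎
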